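# A Short Proof of the Guarantees for Feasible Average Reward Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic horizon Q-learning solves average reward problems by letting the discount factor tend to one, and so needs no knowledge of the mixing time $t_{\rm mix}$. Jin, Gummadi, Zhou and Blanchet (2024) proved that $T$ synchronous iterations yield (i) the optimal average reward to accuracy $\widetilde O(t_{\rm mix}T^{-1/5})$, (ii) a policy with suboptimality $\widetilde O(t_{\rm mix}T^{-1/8})$, and (iii) the bias function to accuracy $\widetilde O(T^{-1/9})$. We derive all three results, for the same algorithms and schedules, from one elementary estimate. Its proof compares the iterates with the discounted optimum at the final time, and consists of one application of Hoeffding's inequality and one induction. The resulting bounds hold for every $T\ge2$, and those for (i) and (ii) contain no factor of $\log T$.

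## 1 Introduction

Q-learning is the basic model-free method of reinforcement learning (RL). For **discounted** problems its convergence has a short explanation: the Bellman operator is a contraction, and small learning rates average out the sampling noise.

For **average reward** problems the contraction is lost. A fixed discount factor restores it, but the right choice depends on the unknown mixing time. Jin et al. (2024) avoid this choice by increasing the discount factor at every iteration. Their analysis follows a moving target under a weakening contraction, with noise whose variance depends on the current error. It is long, and it is carried out separately for each of three learning tasks. This raises a question:

> *Can Q-learning with an increasing discount factor be analyzed as briefly as Q-learning with a fixed one?*

We show that it can. Fix the time $T$ at which the algorithm is evaluated, and measure every iterate against the optimal Q-function for the last discount factor. Using a different discount factor at time $t$ then costs a relative error of at most $1-t/T$. A bound that decreases linearly in $t$ absorbs this cost and the initial error together.

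### 1.1 Related Work

**Discounted Q-learning.** The closest technique is that of Wainwright (2019), who applies contraction to the *empirical* Bellman operator, evaluates the noise at a fixed reference point, and subtracts its running average. His framework also allows operators that do not fix the reference point. Chen et al. (2026, Chapter 4) use such an argument over the last half of the iterations, with a fixed discount factor. Our treatment of the noise is the same as theirs. Noise averaging also appears in Tsitsiklis (1994), Bravo and Cominetti (2024) and Chandak (2026). Jin et al. (2024) instead adapt the variance-sensitive analysis of Li et al. (2021).

**From discounted to average reward.** Increasing discount factors were used for planning by Hordijk and Tijms (1975). Quantitative comparisons of the two criteria appear in Wei et al. (2020), Jin and Sidford (2021), Wang et al. (2022) and Zurek and Chen (2025). Our Lemma 3.2 is a standard comparison of this kind, and Lemma 5.1 is classical. We prove both.

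**Feasible average reward RL.** Other algorithms now have faster rates. Jiao et al. (2026) hold the discount factor constant within epochs, and obtain $\widetilde O(T^{-1/3})$ for the reward and $\widetilde O(T^{-1/5})$ for the policy. Kar et al. (2026) obtain a policy rate of $\widetilde O(T^{-1/6})$ for relative value iteration Q-learning. The anchored method of Lee et al. (2025) and the model-based method of Zurek and Chen (2025) need $\widetilde O(\epsilon^{-2})$ samples for accuracy $\epsilon$. These results do not cover the iterates studied here, for which the original proof is the only one we know of.

### 1.2 Our Contributions

First, we prove Theorems 3.1, 3.3 and 5.2 of Jin et al. (2024) from a single estimate, Proposition 4.1. We keep their theorem numbers. The table shows what replaces each part of their argument.

| Issue | Jin et al. (2024) | This paper |
|---|---|---|
| Changing discount factor | Sensitivity of the target and accumulated switching error (Lemmas 4.1, D.3, D.4) | Inequality (8) |
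| Sampling noise | Freedman's inequality and a telescoping variance bound (Lemmas 4.3, A.1, D.5, D.6) | Hoeffding's inequality for independent variables |
| Initial error and error propagation | Burn-in estimate, unrolling over products of transition matrices, and a nonlinear recursion (Lemma 4.2, Propositions 4.4–4.5, Appendix A.1) | Induction (11) |
| Three tasks | Three analyses (Appendices A–C) | Three substitutions into (12) |

Second, the statements become stronger. We remove all the conditions that $T$ be large. In the first two theorems, the factor $(\log T)^4\log(SAT/\delta)$ becomes $\sqrt{\log(2SA/\delta)}$.

We use no lemma of the original paper. Beyond the discounted Bellman equation, the only external result needed for Theorems 3.1 and 3.3 is Hoeffding's inequality. Section 5 also uses the existence of a Blackwell optimal policy, as the original does.

## 2 Problem Setup

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, transition kernel $P$ and rewards $r(s,a)\in[0,1]$. Policies are stationary. A policy $\pi$ induces a transition matrix $P_\pi$ and a reward vector $r_\pi$ on the states.

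**Learning objective.** The average reward of $\pi$ is $J^\pi=\lim_n\frac1n\sum_{k<n}(P_\pi^kr_\pi)(s)$. Under the assumption in Section 2.2 it does not depend on $s$. We wish to estimate $J^*=\sup_\pi J^\pi$ and to find a policy that nearly attains it.

**Notations.** We write $\|\cdot\|$ for the maximum norm and $\operatorname{sp}(f)=\max f-\min f$. Scalars are identified with constant vectors. Set
$$(Pf)(s,a)=\sum_{s'}P(s'\mid s,a)f(s'),\qquad (MQ)(s)=\max_aQ(s,a),$$
and note that $\|MQ-MQ'\|\le\|Q-Q'\|$. A policy is *greedy* for $Q$ if it chooses only maximizing actions. Given $T\ge2$ and $\delta\in(0,1)$, put
$$\ell=\log(2SA/\delta),\qquad L=\log(2SAT/\delta).$$

### 2.1 Sampling Scheme

At iteration $t$, a generative model supplies one sample $s_t(s,a)\sim P(\cdot\mid s,a)$ for each pair $(s,a)$, independently of earlier iterations. We write $(P_tf)(s,a)=f(s_t(s,a))$.

### 2.2 Mixing Time

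**Definition 2.1.** The mixing time $t_{\rm mix}$ is the least integer with the following property. Every policy $\pi$ has a stationary distribution $\nu^\pi$ and an integer $1\le n\le t_{\rm mix}$ such that each row of $P_\pi^n$ is within total variation distance $1/4$ of $\nu^\pi$.

As in the original paper, we assume $t_{\rm mix}<\infty$. Any two rows of $P_\pi^n$ are then within distance $1/2$, so
$$\operatorname{sp}(P_\pi^nf)\le\tfrac12\operatorname{sp}(f)\quad\text{for all }f.\tag{1}$$
Hence $P_\pi^kf$ converges geometrically to $\nu^\pi f$, and $J^\pi=\nu^\pi r_\pi$. Remark A.1 treats weaker assumptions.

## 3 Algorithm: Dynamic Horizon Q-Learning

### 3.1 Recap: Discounted Values

For $\gamma\in[0,1)$, the rescaled optimal discounted values are the unique solution of
$$Q_\gamma^*=(1-\gamma)r+\gamma PV_\gamma^*,\qquad V_\gamma^*=MQ_\gamma^*.\tag{2}$$
Their entries lie in $[0,1]$.

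### 3.2 Dynamic Horizon Q-Learning Framework

**Algorithm 1** (Jin et al., 2024). Start from $Q_0=0$, and for $t\ge1$ set
$$Q_t=(1-\eta_t)Q_{t-1}+\eta_t\big[(1-\gamma_t)r+\gamma_tP_tMQ_{t-1}\big].\tag{3}$$
The outputs at time $t$ are $V_t=MQ_t$ and any policy $\pi_t$ greedy for $Q_t$.

Fix any $c_1>0$. All three schedules in the original paper have the form
$$\gamma_t=1-t^{-x},\qquad \eta_t=\Big(1+\frac{c_1t^{y}}{(\log t)^p}\Big)^{-1}\qquad(t\ge2),\tag{4}$$
with $\gamma_1=\gamma_2$, $\eta_1=\eta_2$, $x,y\in(0,1)$ and $p\in\{2,3\}$. Below, $c$ and the constants implicit in $\lesssim$ depend only on $c_1$.

### 3.3 Theory for Estimating Optimal Reward

**Theorem 3.1.** *Run Algorithm 1 with $(x,y,p)=(1/5,\,3/5,\,3)$. For every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|V_T-J^*\|\le\frac{c\,t_{\rm mix}\sqrt{\log(2SA/\delta)}}{T^{1/5}}.$$

The next lemma reduces both this theorem and policy learning to estimating one discounted Q-function. It is proved in Appendix A.

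**Lemma 3.2.** *Let $\gamma=1-\lambda\in[0,1)$ and $\sigma=\operatorname{sp}(V_\gamma^*)$.*

*(a) We have $\sigma\le2\lambda t_{\rm mix}$.*

*(b) If $\|Q-Q_\gamma^*\|\le\Delta$ and $\pi$ is greedy for $Q$, then*
$$\|MQ-J^*\|\le\sigma+\Delta,\qquad J^*-J^\pi\le\sigma+2\Delta/\lambda.$$

### 3.4 Theory for Learning an ε-Optimal Policy

**Theorem 3.3.** *Run Algorithm 1 with $(x,y,p)=(1/8,\,5/8,\,2)$. For every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$0\le J^*-J^{\pi_T}\le\frac{c\,t_{\rm mix}\sqrt{\log(2SA/\delta)}}{T^{1/8}}.$$

The hypotheses of the original theorems force $T\ge100$, and then $\sqrt\ell\le(\log T)^4\log(SAT/\delta)$. Theorems 3.1 and 3.3 therefore imply the original statements.

## 4 Analysis Framework

Section 4.1 proves an error bound for general schedules. Section 4.2 specializes it to (4).

### 4.1 Framework of Analysis for Algorithm 1

We allow a general reward weight $\rho_t$ so that the same bound applies in Section 5. Algorithm 1 is the case $\rho_t=1-\gamma_t$.

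**Proposition 4.1.** *Fix $T\ge2$ and $\delta\in(0,1)$. Let $\eta_t,\lambda_t,\rho_t\in(0,1]$ be deterministic, with*
$$\lambda_T\le\rho_t\le\lambda_t\le(T/t)\,\lambda_T\qquad(1\le t\le T).\tag{5}$$
*Put $\gamma_t=1-\lambda_t$, $X_0=0$ and*
$$X_t=(1-\eta_t)X_{t-1}+\eta_t\big[\rho_tr+\gamma_tP_tMX_{t-1}\big].$$
*Let $\sigma=\operatorname{sp}(V^*_{\gamma_T})$, and let $\eta_{\min},\eta_{\max}$ be the extreme values of $\eta_t$ over $T/2<t\le T$. With probability at least $1-\delta$,*
$$\|X_T-Q^*_{\gamma_T}\|\le\frac1{\lambda_T}\left(\frac{2}{T\eta_{\min}}+\sigma\sqrt{\frac{\eta_{\max}L}{2}}\right).\tag{6}$$

*Proof.* Write $\gamma,\lambda,Q^*,V^*$ for $\gamma_T,\lambda_T,Q^*_{\gamma_T},V^*_{\gamma_T}$, and let $m=\lfloor T/2\rfloor$. Since $\rho_t+\gamma_t\le1$, every $X_t$ has entries in $[0,1]$.

**Decomposing the update.** By (2) and $\gamma-\gamma_t=\lambda_t-\lambda$,
$$\rho_tr+\gamma_tP_tMX_{t-1}-Q^*=\gamma_tP_t(MX_{t-1}-V^*)+b_t+\xi_t,\tag{7}$$
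where
$$b_t=(\rho_t-\lambda)r-(\lambda_t-\lambda)P_tV^*,\qquad \xi_t=\gamma(P_t-P)V^*.$$
By (5), $b_t$ is the difference of two vectors with entries in $[0,\lambda_t-\lambda]$, and
$$\|b_t\|\le\lambda_t-\lambda\le\lambda_t(1-t/T).\tag{8}$$

**Bounding the noise.** We use the inequality of Hoeffding (1963): if $Z_i$ are independent, centered, and confined to intervals whose squared lengths sum to at most $v$, then $\mathbb P\big(|\sum_iZ_i|>\sqrt{vL/2}\big)\le2e^{-L}$.

Set $W_m=0$ and $W_t=(1-\eta_t)W_{t-1}+\eta_t\xi_t$ for $m<t\le T$. Because $V^*$ is deterministic, the $\xi_t$ are independent and centered, and each entry lies in an interval of length $\sigma$. Each $W_t$ is a weighted sum of them, with deterministic weights in $[0,\eta_{\max}]$ of total at most one. The squared weights thus sum to at most $\eta_{\max}$. A union bound over at most $SAT$ entries shows that, with probability at least $1-\delta$,
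$$\|W_t\|\le w:=\sigma\sqrt{\eta_{\max}L/2}\qquad(m\le t\le T).\tag{9}$$
We work on this event.

**A linear bound.** Let $D_t=X_t-Q^*-W_t$. By (7), for $m<t\le T$,
$$D_t=(1-\eta_t)D_{t-1}+\eta_t\big[\gamma_tP_t(MX_{t-1}-V^*)+b_t\big].$$
Here $\|P_t(MX_{t-1}-V^*)\|\le\|X_{t-1}-Q^*\|\le\|D_{t-1}\|+w$. Using (8) and $\gamma_t\le\gamma$, we get
$$\|D_t\|\le(1-\eta_t\lambda_t)\|D_{t-1}\|+\eta_t\lambda_t(1-t/T)+\eta_t\gamma w.\tag{10}$$
Define $K$ by $\lambda K=\gamma w+2/(T\eta_{\min})$. We claim that
$$\|D_t\|\le u_t:=K+2(1-t/T)\qquad(m\le t\le T).\tag{11}$$
At $t=m$ we have $\|D_m\|\le1\le u_m$. Suppose $\|D_{t-1}\|\le u_{t-1}=u_t+2/T$. Then (10) gives
$$
\begin{aligned}
\|D_t\|&\le u_t+\frac2T-\eta_t\lambda_t\big[u_t-(1-t/T)\big]+\eta_t\gamma w\\
&\le u_t+\frac2T-\eta_t(\lambda K-\gamma w)
=u_t+\frac2T\Big(1-\frac{\eta_t}{\eta_{\min}}\Big)\le u_t.
\end{aligned}
$$
This proves (11). Finally, $\|X_T-Q^*\|\le\|D_T\|+w\le K+w$, which equals the right side of (6). ∎

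### 4.2 Proofs of Theorems 3.1 and 3.3

For schedule (4), $\lambda_t=1-\gamma_t$ is nonincreasing and $t\lambda_t$ is nondecreasing. Hence (5) holds for any $\rho_t\in[\lambda_T,\lambda_t]$. Every $t>T/2$ is at least $2$, so $(\log t)^p\ge1/4$, and
$$\frac1{\eta_{\min}}\le(1+4c_1)T^y,\qquad\eta_{\max}\le\frac{2(\log T)^p}{c_1T^y}.$$
Also $L=\ell+\log T\le3\ell\log T$, because both summands are at least $\log2$. So (6) gives, with probability at least $1-\delta$,
$$\Delta:=\|X_T-Q^*_{\gamma_T}\|\lesssim T^{x+y-1}+\frac{\sigma}{\lambda_T}\,T^{-y/2}(\log T)^2\sqrt\ell.\tag{12}$$
For Algorithm 1 we have $X_t=Q_t$, and Lemma 3.2(a) gives $\sigma/\lambda_T\le2t_{\rm mix}$.

*Proof of Theorem 3.1.* Lemma 3.2(b) and (12), with $(x,y)=(1/5,3/5)$, give
$$\|V_T-J^*\|\le\sigma+\Delta\lesssim t_{\rm mix}T^{-1/5}+T^{-1/5}+t_{\rm mix}T^{-3/10}(\log T)^2\sqrt\ell.$$
Each term is $\lesssim t_{\rm mix}T^{-1/5}\sqrt\ell$. ∎

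*Proof of Theorem 3.3.* Lemma 3.2(b) and (12), with $(x,y)=(1/8,5/8)$, give
$$J^*-J^{\pi_T}\le\sigma+2T^{1/8}\Delta\lesssim t_{\rm mix}T^{-1/8}+T^{-1/8}+t_{\rm mix}T^{-3/16}(\log T)^2\sqrt\ell.$$
Each term is $\lesssim t_{\rm mix}T^{-1/8}\sqrt\ell$. ∎

## 5 Extension to Learning Bias Function

The second algorithm leaves the reward unscaled. We keep the symbols $\gamma_t,\eta_t$ for its parameters, which the original paper calls $\alpha_t,\theta_t$.

**Algorithm 2** (Jin et al., 2024). Start from $q_0=0$, and for $t\ge1$ set
$$q_t=(1-\eta_t)q_{t-1}+\eta_t\big[r+\gamma_tP_tMq_{t-1}\big],\qquad v_t=Mq_t.$$

Let $q_\gamma^*=Q_\gamma^*/(1-\gamma)$. By Blackwell (1962), there are $\gamma_0<1$ and a deterministic policy $\pi^*$ that is optimal for every discount factor in $[\gamma_0,1)$. As in Jin et al. (2024, Appendix D.2), the bias functions are those of this policy:
$$q^*=\sum_{k\ge0}e_k,\qquad v^*(s)=q^*(s,\pi^*(s)),$$
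where $e_k(s,a)=\mathbb E_{\pi^*}[r(s_k,a_k)\mid s_0=s,a_0=a]-J^*$.

**Lemma 5.1.** *The series converges, $v^*=Mq^*$, and $q^*=r-J^*+Pv^*$. Moreover,*
$$B:=\sup_{0<\gamma<1}\frac{1}{1-\gamma}\Big\|q_\gamma^*-q^*-\frac{J^*}{1-\gamma}\Big\|<\infty.$$

By definition, $B$ is at most any constant admissible in Lemma 5.1 of the original paper.

**Theorem 5.2.** *Run Algorithm 2 with $(x,y,p)=(1/9,\,2/3,\,2)$ in (4). For every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Big\|v_T-v^*-\frac{J^*}{1-\gamma_T}\Big\|\le\Big\|q_T-q^*-\frac{J^*}{1-\gamma_T}\Big\|\le E_T:=\frac{B+c(\log T)^2\sqrt{\log(2SA/\delta)}}{T^{1/9}}.$$

**Corollary 5.3.** *On the same event, every policy $\pi$ greedy for $q_T$ satisfies $J^*-J^\pi\le2E_T$.*

The proofs are in Appendix B. The original statements follow, since they require $T\ge100$, and then $(\log T)^2\sqrt\ell\le(\log T)^4\big(\log\frac{SAT}{2\delta}\big)^2$.

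## Conclusions

The three guarantees for dynamic horizon Q-learning are instances of inequality (6). The final time $T$ enters only the analysis, so the algorithms still need neither $T$ nor any parameter of the MDP. We have not improved the exponents of $T$, and the faster methods of Section 1.1 remain faster. It would be interesting to know whether a similar argument handles asynchronous sampling, where the averaging weights are random.

## References

Blackwell, D. (1962). Discrete dynamic programming. *Annals of Mathematical Statistics*, 33:719–726.

Bravo, M. and Cominetti, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. arXiv:2208.04193.

Chandak, S. (2026). Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., and Yan, Y. (2026). Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903.

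Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Hordijk, A. and Tijms, H. (1975). A modified form of the iterative method of dynamic programming. *Annals of Statistics*, 3:203–208.

Jiao, Y., Woo, J., Li, G., Joshi, G., and Chi, Y. (2026). Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning. arXiv:2601.13642.

Jin, Y., Gummadi, R., Zhou, Z., and Blanchet, J. (2024). Feasible Q-learning for average reward reinforcement learning. *AISTATS*, PMLR 238:1630–1638.

Jin, Y. and Sidford, A. (2021). Towards tight bounds on the sample complexity of average-reward MDPs. arXiv:2106.07046.

Kar, A., Chandak, S., Singh, R., and Bhatnagar, S. (2026). Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs. arXiv:2612.38720.

Lee, J., Bravo, M., and Cominetti, R. (2025). Near-optimal sample complexity for MDPs via anchoring. arXiv:2502.04477.

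Li, G., Cai, C., Chen, Y., Gu, Y., Wei, Y., and Chi, Y. (2021). Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202.

Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

Wang, J., Wang, M., and Yang, L. F. (2022). Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603.

Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. (2020). Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, pages 10170–10180.

Zurek, M. and Chen, Y. (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238.

## A Proof of Lemma 3.2

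Write $Q^*=Q^*_\gamma$ and $V^*=V^*_\gamma$.

(a) Let $\pi$ be greedy for $Q^*$, so that $V^*=\lambda r_\pi+\gamma P_\pi V^*$. With $n\le t_{\rm mix}$ as in (1),
$$V^*=\lambda\sum_{k<n}\gamma^kP_\pi^kr_\pi+\gamma^nP_\pi^nV^*.$$
Taking spans gives $\sigma\le\lambda n+\sigma/2$, which proves (a).

(b) For any policy $\pi$, draw $s\sim\nu^\pi$ and $a\sim\pi(\cdot\mid s)$. The next state again has law $\nu^\pi$. Averaging (2) gives $\mathbb EQ^*(s,a)=\lambda J^\pi+\gamma\,\mathbb EV^*(s)$, that is,
$$J^\pi=\mathbb EV^*(s)-\lambda^{-1}\,\mathbb E\big[V^*(s)-Q^*(s,a)\big].\tag{13}$$
The bracket is nonnegative, and it vanishes when $\pi$ is greedy for $Q^*$. Hence $\min V^*\le J^*\le\max V^*$. Together with $\|MQ-V^*\|\le\Delta$, this proves the first bound.

If $\pi$ is greedy for $Q$, then $V^*(s)\le Q(s,a)+\Delta\le Q^*(s,a)+2\Delta$. So (13) gives $J^\pi\ge\min V^*-2\Delta/\lambda\ge J^*-\sigma-2\Delta/\lambda$. ∎

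**Remark A.1.** Part (b) holds in every finite MDP, separately for each initial state. It suffices to replace $\nu^\pi$ by the Cesàro limit of the state distributions, which is stationary. Theorems 3.1 and 3.3 therefore hold with $t_{\rm mix}$ replaced by $\max\{1,H\}$, where $H=\sup_\gamma\operatorname{sp}(V_\gamma^*)/(1-\gamma)$.

This covers the settings of Remarks 2.2 and 2.3 in the original paper. The second assumes $H<\infty$. The first assumes that $R_n^\pi=\sum_{k<n}(P_\pi^kr_\pi-J^\pi)$ satisfies $\|R_n^\pi\|\le\tau$ for all $n$ and $\pi$. In that case $H\le2\tau$, since $V_\gamma^*-J^\pi=(1-\gamma)^2\sum_{n\ge1}\gamma^{n-1}R_n^\pi$ for $\pi$ greedy for $Q^*_\gamma$.

## B Technical Proofs Regarding Theorem 5.2

### B.1 Proof of Theorem 5.2

The vectors $X_t=\lambda_Tq_t$ satisfy the recursion of Proposition 4.1 with $\rho_t=\lambda_T$. Apply (12) with $(x,y)=(1/9,2/3)$ and the trivial bound $\sigma\le1$:
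$$\|q_T-q^*_{\gamma_T}\|=T^{1/9}\Delta\lesssim T^{1/9}\big(T^{-2/9}+T^{1/9-1/3}(\log T)^2\sqrt\ell\big)\lesssim T^{-1/9}(\log T)^2\sqrt\ell.$$
By the definition of $B$, $q^*_{\gamma_T}$ is within $BT^{-1/9}$ of $q^*+J^*/(1-\gamma_T)$. This proves the bound for $q_T$. The bound for $v_T$ follows because $M$ is nonexpansive and commutes with adding constants. ∎

### B.2 Proof of Corollary 5.3

Average $q^*=r-J^*+Pv^*$ over $s\sim\nu^\pi$ and $a\sim\pi(\cdot\mid s)$. This gives $J^*-J^\pi=\mathbb E[v^*(s)-q^*(s,a)]$. The policy $\pi$ is greedy for $q_T-J^*/(1-\gamma_T)$, which is within $E_T$ of $q^*$. So the bracket is at most $2E_T$. ∎

### B.3 Proof of Lemma 5.1

The policy $\pi^*$ is greedy for $Q^*_\gamma$ whenever $\gamma\ge\gamma_0$. Lemma 3.2 with $\Delta=0$ and $\gamma\to1$ gives $J^{\pi^*}=J^*$. Now $e_0=r-J^*$, and $e_k=P(P_{\pi^*}^{k-1}r_{\pi^*}-J^*)$ for $k\ge1$. By (1) these vectors decay geometrically, and summing them gives $q^*=r-J^*+Pv^*$.

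For $\gamma\ge\gamma_0$, optimality of $\pi^*$ and $1-\gamma^k\le k(1-\gamma)$ yield
$$\Big\|q_\gamma^*-q^*-\frac{J^*}{1-\gamma}\Big\|=\Big\|\sum_{k\ge0}(\gamma^k-1)e_k\Big\|\le(1-\gamma)\sum_{k\ge0}k\|e_k\|.$$
For $\gamma<\gamma_0$, the left side is at most $\|q^*\|+1/(1-\gamma_0)$, while $1-\gamma>1-\gamma_0$. Hence $B<\infty$.

Finally, for $\gamma\ge\gamma_0$ the policy $\pi^*$ is greedy for $q^*_\gamma-J^*/(1-\gamma)$, which tends to $q^*$ as $\gamma\to1$. It is therefore greedy for $q^*$, and $v^*=Mq^*$. ∎
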